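# A Lower Bound for Exact Retractions of Bounded Degree on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Cayley retraction on the Stiefel manifold $St(n,p)$ inverts a $2p\times2p$ matrix, and a known reformulation inverts a $p\times p$ matrix. This paper shows how far such reductions can go in exact arithmetic. Suppose that a map into $St(n,p)$ is a polynomial of degree $D$ in its input once $m$ auxiliary numbers, which may be arbitrary smooth functions of the input, are held fixed. We prove that its differential has rank at most $1000\,n^2(m/n^2)^{\theta}$, where $\theta=2^{-D(D+3)/2}$. For fixed $D$, a retraction therefore needs $m=\Omega(p^2)$ when $p$ is proportional to $n$. The same holds for every $n$ if the new point lies in the column span of the old point and the direction. For $p=n$, fixed $D$ and $m\le n^{2-\epsilon}$, every method built on a feasible rational update of total degree polynomial in $n$ needs a power of $n$ iterations to match one Cayley step on a random linear objective, with high probability.

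**Keywords:** Stiefel manifold; Retraction; Cayley transform; Conjugate gradient method; Lower bound

## 1 Introduction

Orthogonality constraints occur in eigenvalue computation, data analysis and machine learning. Feasible methods handle them with a retraction [2]. The hybrid Fletcher–Reeves and Dai–Yuan method of Wu [1], like the method of Zhu [3], uses the Cayley transform. As [1] recounts, Wen and Yin [4] evaluate this transform by inverting a $2p\times2p$ matrix, and Jiang and Dai [5] reduced the size to $p\times p$. Likhosherstov et al. [6] parametrize the manifold with a triangular $p\times p$ inverse. Since inversion parallelizes poorly, other authors give up feasibility and use only matrix products [7, 8]. It is natural to ask whether an exact retraction can make do with a few matrix products and a much smaller inverse.

The closest lower bound that we know is due to Ablin and Peyré [7, Proposition 1]: no retraction on the orthogonal group is a polynomial. Their argument does not exclude a single scalar division. In algebra, the Hurwitz–Radon theorem [9] treats identities $P^TP=qI$ with $P$ linear, and Wood [10] treats polynomial maps between spheres. Ananyan and Hochster [11] give structure theorems for forms of any fixed degree, but their bounds are useful only when the variables far outnumber the forms. Here both numbers are of order $n^2$.

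In this paper we prove a lower bound that allows arbitrary linear operations on the entries and arbitrary smooth subroutines. Only the degree $D$ of the polynomial part and the number $m$ of values returned by the subroutines are counted. Theorem 6 bounds the rank of any such map into $St(n,p)$. Corollary 7 deduces that, with boundedly many matrix products and inversions, the order $p$ of the inverse in [5] is optimal in two cases:

- for all retractions, when $p$ is proportional to $n$;
- for all $n$, among retractions that stay in the span of the point and the direction.

Theorem 9 and Corollary 10 show that, for rational updates on the orthogonal group, giving up the retraction property in order to avoid the inverse costs polynomially many iterations. The main tool is Theorem 5, which splits a product of polynomial matrices along a constant subspace. Its form was suggested by the trivializable relations in Cohn's theory of free algebras [12].

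Section 2 defines the cost model and recalls some dimension theory. Section 3 proves the lower bound. Section 4 applies it to conjugate gradient and other feasible methods, and Section 5 concludes.

## 2 Preliminaries on retractions and polynomial matrices

### 2.1 The cost of a retraction

Let $1\le p\le n$ and $n\ge2$. The manifold $St(n,p)=\{X\in\mathbb R^{n\times p}:X^TX=I\}$ has dimension $np-p(p+1)/2\ge np/4$. A retraction at $X$ is a smooth map $R_X$ from a neighbourhood of $0$ in the tangent space into $St(n,p)$, with $R_X(0)=X$ and $dR_X(0)=\mathrm{id}$.

Put $P_X=I-\frac12XX^T$, $U_1=[P_XY,\ X]$, $U_2=[X,\ -P_XY]$ and $A_Y=U_1U_2^T$. For tangent $Y$, the matrix $A_Y$ is skew and $A_YX=Y$. The Cayley retraction, with the sign chosen so that its differential is the identity, is

$$R_X(Y)=(I-\tfrac12A_Y)^{-1}(I+\tfrac12A_Y)X=X+U_1(I-\tfrac12U_2^TU_1)^{-1}U_2^TX. \tag{1}$$

**Definition 1** *Let $D,m\ge1$ be integers. A map $\varphi$ from an open subset of $\mathbb R^s$ to $\mathbb R^{n\times p}$ has type $(D,m)$ if*

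$$\varphi(h)=P(h,c(h)),$$

*where $c$ is a smooth map into $\mathbb R^m$, and $P(h,z)$ is a polynomial of degree at most $D$ in $h$ whose coefficients are smooth functions of $z$.*

Consider a program that performs $k$ rounds of multiplications, with any number of products in each round. Between rounds it may apply arbitrary linear maps to its stored numbers, such as splitting, masking or permuting entries. It may also call smooth routines, such as divisions, square roots, inversions or factorizations. If these calls return $m$ numbers in total, the program has type $(2^k,m)$. For a retraction the input is $Y$, and all work that depends only on $X$ is free. Table 1 gives examples.

Table 1: Types of standard retractions

| Retraction | Auxiliary quantity | $D$ | $m$ |
|---|---|---|---|
| Cayley (1), [4] | $2p\times2p$ inverse | 2 | $4p^2$ |
| Jiang–Dai [5] | $p\times p$ inverse | 1 | $p^2$ |
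| Polar [2] | $(I+Y^TY)^{-1/2}$ | 1 | $p(p+1)/2$ |
| QR [2] | inverse triangular factor | 1 | $p(p+1)/2$ |

### 2.2 The height of a polynomial matrix

A polynomial matrix on $\mathbb C^s$ has *degree $j$* if every entry is zero or homogeneous of degree $j$. It is *real* if its coefficients are real. The transpose is never conjugated.

For one or several matrices of positive degrees, the *height* $\operatorname{ht}$ is the codimension in $\mathbb C^s$ of their common zero set. This set is a closed cone. For a constant matrix $C$ with $n$ rows it is convenient to put $\operatorname{ht}C=2n\operatorname{rank}C$.

We use three standard facts; see [13, Section I.7] and [14, Section I.8].

**(H1)** The codimension of the intersection of two closed cones is at most the sum of their codimensions, since all their components contain $0$. Hence height is subadditive, and $N$ forms of positive degree have height at most $N$.

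**(H2)** Every nonempty fibre of a morphism $\Gamma\to\Gamma'$, with $\Gamma$ irreducible, has dimension at least $\dim\Gamma-\dim\Gamma'$. For any morphism, the local dimension of the fibre is upper semicontinuous on the source.

**(H3)** Let $A$ have positive degree, $n$ rows and at most $n$ columns. If $\operatorname{rank}A\le\rho$ on a closed cone of codimension $u$, then $\operatorname{ht}A\le u+2n\rho$. This follows from (H2), because the matrices of rank at most $\rho$ form a variety of dimension at most $2n\rho$, and the fibre over $0$ is nonempty.

Let $A$ be an $n\times w$ matrix of degree $j\ge1$, and let $V\in\mathbb R^{w\times r}$. For $H=(h_1,\dots,h_K)\in(\mathbb C^s)^K$ define

$$A_H(b)=[\,\partial_{h_1}A(b)V,\ \dots,\ \partial_{h_K}A(b)V\,], \tag{2}$$

where $\partial_h$ is the directional derivative. As a function of $b$, this is an $n\times Kr$ matrix of degree $j-1$. It is real if $A$ and $H$ are real.

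## 3 Lower bound for exact retractions

### 3.1 Splitting a product of small height

We show that if $BA$ has small height, then on a cone of small codimension the columns of $A$ lie in a constant real subspace that $B$ annihilates. The proof replaces $A$ by $A_H$ to lower the degree, and then returns from $A_H$ to $A$.

**Lemma 2** *Let $A$ be an $n\times w$ polynomial matrix and let $r\ge1$. There is $V\in\mathbb R^{w\times r}$ such that, whenever $A(b)V=0$, the linear map $h\mapsto\partial_hA(b)V$ has rank at least $r\operatorname{rank}A(b)$.*

**Proof.** Partition the algebraic set $\{(b,V):A(b)V=0\}$ into finitely many smooth locally closed varieties. By generic smoothness [13, Corollary III.10.7], the critical values of their projections to $\mathbb C^{w\times r}$ lie in a proper algebraic subset. Choose a real $V$ outside this subset.

If $A(b)V=0$, then for every $V'\in\mathbb C^{w\times r}$ the piece containing $(b,V)$ has a tangent vector of the form $(h,V')$. Differentiating the defining equation gives $\partial_hA(b)V=-A(b)V'$. The matrices $A(b)V'$ form a space of dimension $r\operatorname{rank}A(b)$. ■

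**Lemma 3** *Let $A$ and $B$ have positive degrees, with $A$ of size $n\times w$ and $\operatorname{ht}(BA)\le\mu$. Fix $V\in\mathbb R^{w\times r}$ and $K\ge1$. There is a subspace $S\subset\mathbb C^s$, spanned by real vectors and of codimension at most $2\mu$, such that*

$$\operatorname{ht}(BA_H)\le\mu+nr+K\mu\qquad\text{for all }H\in S^K.$$

**Proof.** Let $Z$ be a component of $\{BA=0\}$ of codimension at most $\mu$. By (H1), the set $Z\cap\{AV=0\}$ has a component $W$ of codimension at most $\mu+nr$. At $b\in W$ the differential of $BAV$ is

$$L_b(h)=B(b)\,\partial_hA(b)V,$$

because $A(b)V=0$. It vanishes on the Zariski tangent space of $Z$ at $b$, whose dimension is at least $\dim Z$. Hence $\operatorname{rank}L_b\le\mu$ on $W$.

Let $W^\circ$ be the open subset of $W$ on which this rank takes its largest value $\mu_0$. The set

$$\Gamma=\{(b,H):b\in W^\circ,\ h_1,\dots,h_K\in\ker L_b\}$$

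is a vector bundle over $W^\circ$. It is therefore irreducible, of dimension $\dim W+K(s-\mu_0)$.

Fix $b_0\in W^\circ$ and put $S=\ker L_{b_0}\cap\overline{\ker L_{b_0}}$. This subspace is invariant under conjugation and has codimension at most $2\mu$. For $H\in S^K$, the fibre of the projection $\Gamma\to(\mathbb C^s)^K$ over $H$ contains $(b_0,H)$. By (H2), it has dimension at least $\dim W-K\mu_0$. The matrix $BA_H$ vanishes on this fibre, which proves the bound. ■

**Lemma 4** *Let $A$ be an $n\times w$ matrix of degree $j\ge1$, with $w\le n$. Let $V$ be as in Lemma 2, and suppose $n/2\le Kr\le n$. Let $S\subset\mathbb C^s$ be a subspace spanned by real vectors, of codimension at most $t$. If $\operatorname{ht}A_H\le M$ for all real $H\in S^K$, then*

$$\operatorname{ht}A\le4(M+nr+Kt).$$

**Proof.** Consider

$$J=\{(b,H)\in\mathbb C^s\times(\mathbb C^s)^K:A(b)V=0,\ A_H(b)=0\}.$$

We first show that

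$$\operatorname{codim}J\le M+nr+Kt. \tag{3}$$

Let $j\ge2$. The fibre of $J$ over each $H$ is a cone, so its dimension equals its local dimension at $b=0$. By (H2), the set of $H$ whose fibre has codimension at most $M+nr$ is Zariski closed. By (H1), this set contains the real points of $S^K$. These are Zariski dense in $S^K$, so it contains all of $S^K$. This gives (3).

Let $j=1$. Then $A_H$ is independent of $b$ and linear in $H$. Its rank is at most $M/(2n)$ at the real points of $S^K$, and hence on all of $S^K$. By (H3), applied in the variable $H$, the set $\{H:A_H=0\}$ has codimension at most $Kt+M$. Since $J$ is the product of $\{b:A(b)V=0\}$ and this set, (3) holds again.

Now choose $\rho$ such that the part of $J$ where $\operatorname{rank}A(b)=\rho$ has the same dimension as $J$. Let $u$ be the codimension of the cone $\{\operatorname{rank}A\le\rho\}$. For each $b$ occurring in this part, Lemma 2 confines every $h_k$ to a subspace of codimension at least $r\rho$. Thus

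$$u+Kr\rho\le\operatorname{codim}J.$$

By (H3) and $Kr\ge n/2$, we obtain $\operatorname{ht}A\le u+2n\rho\le4(u+Kr\rho)$. The lemma follows from (3). ■

**Theorem 5** *Let $A$ be a real matrix of degree $j\ge1$ with $n$ rows and at most $n$ columns. Let $B$ have positive degree and $n$ columns. Suppose that $\operatorname{ht}(BA)\le\delta n^2$, where $\delta\ge n^{-2}$. Then there is a constant real orthogonal projector $\Pi$ such that*

$$\operatorname{ht}\big(B(I-\Pi)\big)+\operatorname{ht}(\Pi A)\le4^{j+2}\,\delta^{2^{-j-1}}n^2. \tag{4}$$

*In particular, if $\operatorname{ht}(A^TA)\le\delta n^2$, then $\operatorname{ht}A\le4^{j+2}\delta^{2^{-j-1}}n^2$.*

**Proof.** Put $\delta_j=\delta$ and $\delta_{i-1}=4\sqrt{\delta_i}$ for $i=j,\dots,1$. Then $\delta_0=16(\delta/16)^{2^{-j}}$, so

$$\varepsilon:=\sqrt{\delta_0}\le4\delta^{2^{-j-1}}.$$

If $\varepsilon>1$, take $\Pi=I$ and use $\operatorname{ht}A\le n^2$. We may therefore assume that

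$$n^{-2}\le\delta_j\le\dots\le\delta_0\le\varepsilon\le1.$$

*Choice of $\Pi$.* Call a constant real matrix $C$ with $n$ rows *admissible* if $\operatorname{ht}(BC)\le\delta_0n^2$. Start with $E=\{0\}\subset\mathbb R^n$. As long as some admissible $C$ satisfies

$$\dim(E+\operatorname{range}C)>\dim E+\varepsilon n,$$

replace $E$ by $E+\operatorname{range}C$. This happens at most $1/\varepsilon$ times. Let $\Pi$ be the orthogonal projector onto $E^\perp$ for the final $E$. By (H1),

$$\operatorname{ht}\big(B(I-\Pi)\big)\le\delta_0n^2/\varepsilon=\varepsilon n^2. \tag{5}$$

By the stopping rule, $\operatorname{rank}(\Pi C)\le\varepsilon n$ for every admissible $C$.

*Induction on the degree.* Put $\eta_0=2\varepsilon$ and $\eta_i=4(\eta_{i-1}+\varepsilon)$. We claim that, for $0\le i\le j$, every real matrix $A'$ of degree $i$ with $n$ rows and at most $n$ columns satisfies

$$\operatorname{ht}(BA')\le\delta_in^2\quad\Longrightarrow\quad\operatorname{ht}(\Pi A')\le\eta_in^2. \tag{6}$$

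For $i=0$ this is the stopping rule. Let $i\ge1$, and put

$$\mu=\delta_in^2,\qquad r=\lceil\sqrt\mu\,\rceil,\qquad K=\lfloor n/r\rfloor .$$

Since $1\le\mu\le n^2$, we have $n/2\le Kr\le n$. We also have $\mu\le n\sqrt\mu$, $nr\le2n\sqrt\mu$ and $K\mu\le n\sqrt\mu$. Hence

$$\max\{\mu+nr+K\mu,\ nr+2K\mu\}\le4n\sqrt\mu=\delta_{i-1}n^2\le\varepsilon n^2.$$

Choose $V$ by applying Lemma 2 to $\Pi A'$. Lemma 3, applied to $B$ and $A'$ with this $V$, gives a subspace $S$ of codimension at most $2\mu$ such that $\operatorname{ht}(BA'_H)\le\delta_{i-1}n^2$ for $H\in S^K$.

For real $H\in S^K$, the matrix $A'_H$ is real, has degree $i-1$ and has at most $n$ columns. The induction hypothesis gives $\operatorname{ht}(\Pi A'_H)\le\eta_{i-1}n^2$. Since $\Pi A'_H=(\Pi A')_H$, Lemma 4 yields

$$\operatorname{ht}(\Pi A')\le4(\eta_{i-1}n^2+nr+2K\mu)\le\eta_in^2.$$

This proves (6).

Solving the recurrence gives $\eta_j=(\frac{10}{3}4^j-\frac43)\varepsilon$, so $\eta_j+\varepsilon\le4^{j+1}\varepsilon$. Now (5) and (6) imply (4).

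For the last assertion take $B=A^T$. Since $\Pi$ is symmetric, $A=\Pi A+(B(I-\Pi))^T$, and (H1) applies. ■

### 3.2 Rank of maps into the Stiefel manifold

From now on, put

$$\theta=2^{-D(D+3)/2},\qquad\bar\rho=1000\,n^2\,(m/n^2)^{\theta}. \tag{7}$$

**Theorem 6** *Let $\varphi$ have type $(D,m)$ near $h_0$, and suppose that*

$$\varphi(h)^T\varphi(h)=I+O(\|h-h_0\|^{2D+1}).$$

*Then $\operatorname{rank}d\varphi(h_0)\le\bar\rho$. In particular, a map of type $(D,m)$ with values in $St(n,p)$ has rank at most $\bar\rho$ everywhere.*

**Proof.** Translate so that $h_0=0$. Let $\varphi_k$ be the homogeneous term of degree $k$ in the Taylor expansion of $\varphi$. It is a real polynomial matrix, which we regard as a function on $\mathbb C^s$. For $0\le j\le D$ put

$$m_j=\operatorname{ht}(\varphi_{j+1},\dots,\varphi_{2D}).$$

Consider the $2Dm$ homogeneous Taylor terms of degrees $1,\dots,2D$ of the components of $c$. Up to order $2D$, the Taylor terms of $P(h,c(h))-P(h,c(0))$ lie in the ideal that they generate. The polynomial $P(h,c(0))$ has no terms of degree above $D$. Hence $\varphi_{D+1},\dots,\varphi_{2D}$ have their entries in this ideal, and

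$$m_D\le2Dm.$$

For $1\le j\le D$, the terms of degree $2j$ in $\varphi^T\varphi$ give

$$\varphi_j^T\varphi_j=-\sum_{a=1}^{j}\big(\varphi_{j+a}^T\varphi_{j-a}+\varphi_{j-a}^T\varphi_{j+a}\big).$$

Together with (H1), this shows that

$$\operatorname{ht}(\varphi_j^T\varphi_j)\le m_j,\qquad m_{j-1}\le m_j+\operatorname{ht}\varphi_j. \tag{8}$$

Define $e_D=2Dm/n^2$ and $e_{j-1}=2^{2j+5}e_j^{\,2^{-j-1}}$. All $e_j$ are at least $n^{-2}$. We show by downward induction that $\min\{m_j,n^2\}\le e_jn^2$. This holds for $j=D$. If $e_j\ge1$, then $e_{j-1}\ge1$ and the next inequality is trivial. If $e_j<1$, then $m_j\le e_jn^2$, and (8) with Theorem 5 gives

$$m_{j-1}\le\big(e_j+4^{j+2}e_j^{\,2^{-j-1}}\big)n^2\le e_{j-1}n^2.$$

Since $\varphi_1$ is linear,

$$\operatorname{rank}d\varphi(0)=\operatorname{ht}\varphi_1\le\min\{m_0,n^2\}\le e_0n^2.$$

Finally, $\prod_{j=1}^D2^{-j-1}=\theta$, so $e_0=2^{\sigma}(2D)^\theta(m/n^2)^\theta$ with

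$$\sigma\le7+\tfrac94+\tfrac{11}{32}+\tfrac{13}{512}+\dots<9.63 .$$

As $(2D)^\theta\le2^{1/4}$ and $2^{9.88}<1000$, the theorem follows. ■

Call $R_X$ *span-preserving* if the columns of $R_X(Y)$ lie in the span of the columns of $X$ and $Y$ for all small $Y$. Every retraction in Table 1 has this property.

**Corollary 7** *Let $p\ge2$, and let $R_X$ be a retraction of type $(D,m)$ near $0$. Put $\lambda=1$ if $R_X$ is span-preserving, and $\lambda=p/n$ otherwise. Then*

$$m\ge(\lambda/4000)^{1/\theta}\,p^2. \tag{9}$$

*If $\lambda$ is bounded below by a positive constant, the following hold as $p\to\infty$.*

*(a) For fixed $D$, $m=\Omega(p^2)$. In particular, if a retraction uses boundedly many rounds of products, and its only calls are boundedly many inversions or factorizations of $\ell\times\ell$ matrices, then $\ell=\Omega(p)$.*

*(b) If $m\le p^{2-\epsilon}$ for a fixed $\epsilon>0$, then $D=\Omega(\sqrt{\log\log p})$. In particular, the number of rounds of products is unbounded.*

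**Proof.** The rank of $dR_X(0)$ is at least $np/4$. Theorem 6 gives $m\ge(p/(4000n))^{1/\theta}n^2$, which implies (9) with $\lambda=p/n$.

If $R_X$ is span-preserving, then $\Omega\mapsto X^TR_X(X\Omega)$, defined for small skew $p\times p$ matrices $\Omega$, is a retraction on $St(p,p)$ at $I$. It has the same type as $R_X$, so the first case with $n=p$ applies.

Part (a) is immediate from (9). In part (b), inequality (9) gives $2^{D(D+3)/2}\ge\epsilon\log p/\log(4000/\lambda)$. ■

Three examples show the role of the hypotheses in Theorem 6.

1. The order $2D+1$ cannot be lowered to $2D$. The real Butterworth polynomial $b$ of degree $D$ satisfies $b(z)b(-z)=1+(-1)^Dz^{2D}$ and $b'(0)\ne0$. On skew matrices, $\Omega\mapsto b(\Omega)$ has rank $n(n-1)/2$ at $0$ and is orthogonal up to $O(\|\Omega\|^{2D})$.
2. Definiteness is essential. For skew $\Omega$, the matrices $\left(\begin{smallmatrix}I&\Omega\\0&I\end{smallmatrix}\right)$ preserve the indefinite form $\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$. They have degree one and a number of parameters of order $n^2$.
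3. No exponent greater than $1/2$ is possible in (7). The polar retraction has $D=1$, $m\le p^2$ and rank at least $np/4$.

Theorem 6 also applies to unitary matrices, written as real $2n\times2n$ matrices. It applies to the Grassmann manifold of orthogonal projectors $Q$ through the orthogonal matrix $I-2Q$.

## 4 Application to feasible conjugate gradient methods

The hybrid method of [1] has the form $X_{k+1}=U(X_k,w_k)$, where $w_k$ consists of the direction and the step length. One might replace (1) by a cheaper feasible update that is not a retraction, and hope to compensate through the direction rule or the line search. We test this on a random linear objective.

**Assumption 8** *The map $U:St(n,p)\times\mathbb R^s\to St(n,p)$ is a polynomial matrix in $(X,w)$ divided by a scalar polynomial that does not vanish on the domain. Both have degree at most $\Delta$, where $\Delta\ge1$. For each $X$, the map $U(X,\cdot)$ has type $(D,m)$.*

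If $U$ uses boundedly many rounds of products and boundedly many batches of divisions or inversions, with $m\le n^2$, then $D$ is bounded and $\Delta$ is polynomial in $n$.

We use Warren's bound [15] in the form given in [16]: $M$ real polynomials of degree at most $d$ in $v\le M$ variables take at most $(8edM/v)^v$ sign patterns in $\{-,0,+\}^M$.

**Theorem 9** *Suppose Assumption 8 holds, and fix $X_0\in St(n,p)$. Let $G\in\mathbb R^{n\times p}$ have independent standard normal entries, and put $F(X)=\operatorname{tr}(G^TX)$. With probability at least $1-1/n$, for all $N\ge1$ and all $w_0,\dots,w_{N-1}$, the iterates $X_{k+1}=U(X_k,w_k)$ satisfy*

$$|F(X_N)-F(X_0)|\le CN\sqrt{\bar\rho\log(n\Delta)}\;\|X_N-X_0\|_F, \tag{10}$$

*where $C$ is an absolute constant. The inputs $w_k$ may depend on $G$ in any way.*

**Proof.** Fix $N$, and regard $X_N$ as a rational function $\psi$ of $(w_0,\dots,w_{N-1})$. The degrees of the numerator and common denominator of $X_k$ are bounded by numbers with $\Delta_0=0$ and $\Delta_{k+1}=\Delta(\Delta_k+1)$. Hence $\Delta_N\le(2\Delta)^N$.

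By the chain rule, the derivative of $\psi$ in $w_k$ factors through $\partial_wU(X_k,w_k)$. Theorem 6 therefore bounds the generic rank $\rho_0$ of $\psi$ by $N\bar\rho$.

We construct a $1/n$-net $\mathcal N_N$ of unit matrices for the directions $(X_N-X_0)/\|X_N-X_0\|_F$. If $\rho_0=0$, one point suffices. Otherwise, choose a complex affine subspace $\Lambda$ of dimension $\rho_0$ such that $\psi|_\Lambda$ has rank $\rho_0$ at some point.

The Zariski closure of the complex image of $\psi$ is irreducible of dimension $\rho_0$. The set $\psi(\Lambda)$ is constructible and Zariski dense in it, hence dense in the Euclidean topology. So every possible $X_N$ is a limit of matrices $\operatorname{Re}\psi(z)$ with $z\in\Lambda$.

The matrix $\operatorname{Re}\psi(z)-X_0$ is a positive multiple of a real polynomial matrix $Q$ of degree at most $2\Delta_N$ in $2\rho_0$ real variables. Consider the polynomials

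$$Q_{ab}\qquad\text{and}\qquad Q_{ab}^2-(i/n^2)^2\|Q\|_F^2,\quad1\le i\le n^2 .$$

There are $np(n^2+1)$ of them, a number between $2\rho_0$ and $2n^4$, and their degrees are at most $4\Delta_N$. Their signs determine each entry of $Q/\|Q\|_F$ to within $1/n^2$. They therefore determine the whole matrix to within $1/n$ in the Frobenius norm. Choosing one direction for each sign pattern with $Q\neq0$ gives the net, and

$$\log|\mathcal N_N|\le2\rho_0\log(32e\,n^4\Delta_N)\le C_1N^2\bar\rho\log(n\Delta).$$

For a unit matrix $u$, the variable $\langle G,u\rangle$ is standard normal. Since $\bar\rho\ge1$, a union bound gives an absolute constant $C_2$ such that

$$\max_{u\in\mathcal N_N}|\langle G,u\rangle|\le C_2N\sqrt{\bar\rho\log(n\Delta)}$$

fails with probability at most $n^{-2N}$. Also, $\|G\|_F\le2n$ except with probability $e^{-n^2/2}$. In that case, passing from a net point to a direction within $1/n$ of it changes $\langle G,u\rangle$ by at most $2$. The total failure probability over all $N$ is at most $(n^2-1)^{-1}+e^{-n^2/2}\le1/n$. ■

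**Corollary 10** *In Theorem 9 let $p=n$. Fix $D$ and $\epsilon,a>0$, and suppose that $m\le n^{2-\epsilon}$ and $\Delta\le n^a$. With probability tending to one as $n\to\infty$, the following hold.*

*(a) One Cayley step along the negative gradient lowers $F$ by at least $n^{3/2}/100$.*

*(b) Every run of $U$ that lowers $F$ by this amount has $N=\Omega(n^{\epsilon\theta/2}/\sqrt{\log n})$ iterations.*

**Proof.** Let $Y$ be the orthogonal projection of $-G$ onto the tangent space at $X_0$. With probability tending to one, $\|Y\|_F^2\ge n^2/4$ and $\|G\|_2\le3\sqrt n$, by standard Gaussian estimates. Formula (1) gives

$$R_{X_0}(\alpha Y)=X_0+\alpha Y+\tfrac{\alpha^2}{2}A_Y^2(I-\tfrac\alpha2A_Y)^{-1}X_0 .$$

The inverse is a contraction and $\|A_Y\|_F\le2\|Y\|_F$. So the last term has nuclear norm at most $2\alpha^2\|Y\|_F^2$, and

$$F(R_{X_0}(\alpha Y))-F(X_0)\le-\alpha\|Y\|_F^2+2\alpha^2\|G\|_2\|Y\|_F^2 .$$

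With $\alpha=1/(4\|G\|_2)$, the decrease is at least $\|Y\|_F^2/(8\|G\|_2)\ge n^{3/2}/96$. This proves (a).

Part (b) follows from (10), since $\bar\rho\le1000\,n^{2-\epsilon\theta}$ and $\|X_N-X_0\|_F\le2\sqrt n$. ■

The inputs $w_k$ are arbitrary, so part (b) covers every hybrid parameter, every vector transport and every monotone or nonmonotone line search used with $U$.

## 5 Conclusions

We have bounded the rank of maps of bounded degree into the Stiefel manifold in terms of the number of auxiliary values that they use. With boundedly many rounds of products, an exact retraction needs a number of such values of order $p^2$, provided that $p$ is proportional to $n$ or the retraction is span-preserving. In these cases the reduction from a $2p\times2p$ to a $p\times p$ inverse can be improved by at most a constant factor. On the orthogonal group, the cheaper rational updates of Corollary 10 lose a power of $n$ in the number of iterations.

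The results are asymptotic, and their constants deteriorate rapidly with $D$. They concern exact arithmetic, so they do not conflict with reaching a numerical tolerance by Newton–Schulz steps. They give no useful bound for retractions that leave the span when $p$ is much smaller than $n$. They also give none for programs that apply a nonpolynomial function to every entry of a full matrix, since $m$ is then already of order $p^2$. The correct dependence of the exponent $\theta$ on $D$ is left open.
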